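# 1 Optimal Sample Sizes for Certifying the Training/Test Distributions Gap

Claude

*Autonomous unpublished manuscript*

A classifier trained on one distribution can be certified for another by inspecting unlabeled target points. We determine how many points this takes. For every VC class and every training distribution we identify a number that replaces the VC-dimension in the usual $d/\epsilon^2$ bound. It is correct up to absolute constants for all small $\epsilon$, with no assumption on the target. When the density ratio is at most $B$, we determine the sample size within a factor $O(B)$ at every accuracy and confidence. These results rest on a general theorem about hypothesis testing: against an *arbitrary* family of alternatives with bounded density ratios, the second-moment lower bound, optimized over priors, is attained up to a constant factor in the sample size.

---

## 1.1 Introduction

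Ben-David [1] bounds the target error of a classifier by three terms: its training error, the joint error $\lambda$ of the best hypothesis, and a distance between the two unlabeled distributions. The appeal of the bound is that the last term can be checked from data. A *conservative* learner, in his terminology, picks its classifier from the training data and spends the whole target sample on that check. Two facts in [1] delimit the cost. For a class of VC-dimension $d$, roughly $d/\epsilon^2$ points suffice. For the $L_1$ distance, no finite number does.

We ask what the check really costs, for a given class and a given training distribution. The VC-dimension does not answer this, because a learner may rule out every harmful shift without estimating the shift.

We show that the answer depends only on the correlations between pairs of harmful shifts. A classical second-moment argument shows that certification is hard if a random pair of harmful shifts can be made nearly uncorrelated. Our main result, Theorem 1.5, is the converse: if no such random choice exists, then there is a test. The theorem requires bounded density ratios, but no convexity, symmetry, smoothness or finite dimension. To our knowledge, such converses were previously obtained only for structured families of alternatives.

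We then remove the density ratio assumption at small $\epsilon$ (Theorem 1.6). Separately, we replace knowledge of the training distribution by a polynomial-size sample (Theorem 1.8). We also show that every bounded testing problem has the same complexity as its Gaussian white noise counterpart (Theorem 1.9). Finally, when the training task is realizable, letting the classifier depend on the target sample gains at most a factor of two in accuracy (Proposition 1.10).

---

## 1.2 Formal Framework and Notation

The domain $\mathcal X$ is a standard Borel space. Classes of sets are assumed to satisfy the usual measurability conditions; countability is enough. Logarithms are natural, and $C$ denotes an absolute constant.

A *task* is a distribution over $\mathcal X\times\{0,1\}$. The training task has marginal $D$, the target task has marginal $Q$, and their 0/1 errors are $Er^{tr}$ and $Er^{te}$. Fix a class $H$ and a classifier $h\in H$, and put
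$$\lambda=\inf_{h'\in H}\big(Er^{tr}(h')+Er^{te}(h')\big).$$
The statement to be certified is the bound of [1], with the distance replaced by a tolerance:
$$Er^{te}(h)\le Er^{tr}(h)+\lambda+\epsilon. \tag{1}$$
Call $Q$ *harmful* if (1) fails for some target task with marginal $Q$. Write $h\Delta h'$ for the set on which two classifiers disagree.

**Lemma 1.1** *$Q$ is harmful if and only if $Q(h\Delta h')>Er^{tr}(h)+Er^{tr}(h')+\epsilon$ for some $h'\in H$.*

**Proof:** Inequality (1) fails exactly when some $h'$ satisfies
$$Er^{te}(h)-Er^{te}(h')>Er^{tr}(h)+Er^{tr}(h')+\epsilon.$$
The left side is at most $Q(h\Delta h')$, with equality when $h'$ labels the target. ■

A certifier must reject harmful marginals, and it must accept when nothing has shifted. These are the requirements of testable learning with distribution shift [3, 4]. In general, a *$\delta$-test* for a family $\mathcal Q$ is an acceptance probability $T:\mathcal X^m\to[0,1]$ such that
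$$\mathbb E_{D^m}T\ge1-\delta,\qquad \mathbb E_{Q^m}T\le\delta\quad\text{for all }Q\in\mathcal Q .$$
Let $m(\mathcal Q,\delta)$ be the least $m$ for which one exists.

Put $\mathcal A=\{h\Delta h':h'\in H\}$, as in [5], and define
$$\mathcal Q_D(\epsilon,B)=\Big\{Q:\ Q\le BD,\ \ \sup_{A\in\mathcal A}\big(Q(A)-D(A)\big)>\epsilon\Big\}.$$
The value $B=\infty$ means that $Q$ is unrestricted, and may be singular with respect to $D$. Since $Er^{tr}(h)+Er^{tr}(h')\ge D(h\Delta h')$, this family contains every harmful $Q\le BD$. If $Er^{tr}(h)=0$, it contains nothing else.

---

## 1.3 A Basic Taxonomy of Certification Problems

**Worst-case versus instance-wise bounds.** If $\mathcal A$ has VC-dimension $d\ge1$, then $Cd/\epsilon^2$ points from any distribution estimate all its sets within $\epsilon$, with probability $0.99$ [6]. We call this the *VC bound*. It underlies the estimators of [1, 2] and gives $m(\mathcal Q_D(\epsilon,\infty),1/3)=O(d/\epsilon^2)$.

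In the related model of testable learning, Rademacher complexity determines the sample size for each distribution, but only up to a quadratic gap [7]. Sharper results concern particular classes, such as all subsets of a finite domain [8, 9, 10] and unions of intervals [11]. We want constant factors for every class.

**Lower bounds versus tests.** Le Cam's duality expresses the optimal error as an $L_1$ distance between mixtures of product measures [12], which can rarely be evaluated. The standard substitute is the second-moment method [13], whose bound involves only pairs of alternatives. It has been matched by suitable tests in many structured problems, sometimes after conditioning away rare events [13, 14, 15]. We show that, with bounded density ratios and the best prior, such conditioning gains at most a constant factor.

**Covered versus arbitrary targets.** The condition $Q\le BD$ is the pointwise weight-ratio assumption of domain adaptation [16]. It holds, for example, when the target is a subpopulation of mass at least $1/B$. We treat covered targets first and derive the unrestricted result from them.

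**Known versus sampled training distribution.** A test may depend on $D$, except in Section 1.4.4.

---

## 1.4 Sample Size Bounds for Conservative Certification

### 1.4.1 A Special Measure of the Size of a Family of Shifts

The *shift* of $Q$ is the function $g_Q=dQ/dD-1$. The *correlation* of $g,g'\in L_2(D)$ is $K=\mathbb E_D[gg']$. The same quantity appears in statistical query lower bounds [17]. A *prior* is a finitely supported probability distribution on a set of functions. Expectations involving $K$ refer to two independent draws from a prior.

**Definition 1.2** The *dispersion* of a nonempty set $\mathcal G\subseteq L_2(D)$ is
$$\tau(\mathcal G,\delta)=\sup\Big\{t\ge0:\ \mathbb E\,e^{t|K|}\le 1/\delta\ \text{ for some prior on }\mathcal G\Big\}.$$
For a family of distributions, $\tau(\mathcal Q,\delta)$ is the dispersion of its set of shifts.

Dispersion increases with $\mathcal G$. By rescaling and by Jensen's inequality,
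$$\tau(\alpha\mathcal G,\delta)=\alpha^{-2}\tau(\mathcal G,\delta),\qquad \tau(\mathcal G,\delta^k)\le k\,\tau(\mathcal G,\delta)\quad(k\ge1). \tag{2}$$

**Definition 1.3** Suppose that $0<D(A)<1$ for some $A\in\mathcal A$. Let $\Gamma$ be the set of bounded functions $g$ with $\mathbb E_Dg=0$ and $\sup_{A\in\mathcal A}\mathbb E_D[g1_A]>1$. The *certification dimension* is
$$\dim(\mathcal A,D)=\tau(\Gamma,1/3).$$

This number is positive, since a prior may consist of one function. The next two examples have VC-dimensions of the same order and very different certification dimensions.

**Example 1:** *Let $D$ be uniform on $d$ points, with $d$ even, and let $H$ contain all classifiers. Then $\sqrt d/15\le\dim(\mathcal A,D)\le\sqrt d/2$.*

Every $g\in\Gamma$ has $\|g\|_2\ge\|g\|_1>2$. For any prior, the operator $\Sigma=\mathbb E[g\otimes g]$ therefore has trace at least 4, and $\mathbb EK^2=\operatorname{tr}\Sigma^2\ge16/d$. Hence $\mathbb Ee^{t|K|}\ge1+8t^2/d$, which gives the upper bound.

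For the lower bound, pair the points as in [8], and give $g$ the values $3$ and $-3$ on each pair, in random order. Hoeffding's lemma gives $\mathbb Ee^{t|K|}\le2e^{81t^2/d}$, which is below 3 at $t=\sqrt d/15$.

**Example 2:** *Let $D$ be the standard Gaussian on pairs $(x_0,x)\in\mathbb R\times\mathbb R^d$. Let $H$ be the homogeneous half-spaces, and let $h=1[x_0>0]$. Then $\dim(\mathcal A,D)\ge d/64$.*

Let $\phi(z)=\operatorname{sgn}z$ for $|z|\le\sqrt{2\log2}$, and $\phi(z)=-\operatorname{sgn}z$ otherwise. For a standard normal $Z$ we have $\mathbb E[\phi(Z)Z]=0$ and $\mathbb E[\phi(Z)\operatorname{sgn}Z]>1/2$. Thus, for every unit vector $v$,
$$g_v=-4\operatorname{sgn}(x_0)\,\phi(\langle v,x\rangle)$$
belongs to $\Gamma$, as witnessed by $h'=1[\langle v,x\rangle>0]$. The Hermite expansion of $\phi$ has no terms of degree below 3, so $|K|\le16\langle v,v'\rangle^2$. For $v,v'$ uniform on $\{\pm d^{-1/2}\}^d$, we have $\mathbb E\exp(d\langle v,v'\rangle^2/4)\le\sqrt2$.

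### 1.4.2 Matching Bounds for Covered Targets

A large second moment may be caused by samples that almost never occur, so it does not immediately give a test. We overcome this by resampling. For a function $F$ on $\mathcal X^m$, let $\mathsf RF(x)$ be the expectation of $F$ after each coordinate of $x$ is, independently, kept with probability $\rho$ and otherwise redrawn from $D$. Put $Q_\rho=\rho Q+(1-\rho)D$.

The next lemma says that if $G$ is large on average, then $\mathsf R(G^2)$ is large with high probability. It is a reverse hypercontractive inequality in the sense of [18, 19]. Resampling from a dominating distribution was used in [20] to prove strong converses. What matters here is that one operator serves every $Q$.

**Lemma 1.4** *Let $Q\le BD$ and $\rho=(6B)^{-1/2}$. For every measurable $G:\mathcal X^m\to(0,\infty)$ that is bounded above and bounded away from zero,*
$$\mathbb E_{Q^m}\Big[\big(\mathsf R(G^2)\big)^{-1/2}\Big]\cdot\mathbb E_{Q_\rho^m}[G]\le1. \tag{3}$$

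**Proof:** Let $m=1$, and scale $G$ so that $\mathbb E_DG^2=1$. Put $u=G-1$, $v=-\mathbb E_Du$ and $b=\mathbb E_Qu$. Then $\mathbb E_Du^2=2v$, so $v\ge0$ and $\mathbb E_Qu^2\le2Bv$. The second factor in (3) equals
$$1+\rho b-(1-\rho)v.$$
By concavity, $(\mathsf R(G^2))^{1/2}=(\rho G^2+1-\rho)^{1/2}\ge1+\rho u$. Since $u>-1$,
$$\frac1{1+\rho u}=1-\rho u+\frac{\rho^2u^2}{1+\rho u}\le1-\rho u+\frac{\rho^2u^2}{1-\rho}.$$
As $B\ge1$, we have $2B\rho^2=1/3\le(1-\rho)^2$. The first factor is therefore at most
$$1-\rho b+(1-\rho)v.$$
The two factors are positive and their sum is at most 2, so their product is at most 1.

For $m>1$ we use the usual tensorization argument. Let $\mathsf R_1$ resample only the first coordinate, and write $y$ for the other $m-1$ coordinates. Define
$$G_x(y)=\big(\mathsf R_1(G^2)(x,y)\big)^{1/2},\qquad \bar G(x)=\mathbb E_{y\sim Q_\rho^{m-1}}G(x,y).$$
The number $G_x(y)$ is the $L_2$ norm of $G(\cdot,y)$ under $\rho\delta_x+(1-\rho)D$. Minkowski's inequality gives
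$$\mathbb E_{Q_\rho^{m-1}}G_x\ge\big(\mathsf R_1(\bar G^2)(x)\big)^{1/2}.$$
Applying the induction hypothesis to $G_x$ yields
$$\mathbb E_{y\sim Q^{m-1}}\Big[\big(\mathsf R(G^2)(x,y)\big)^{-1/2}\Big]\le\big(\mathsf R_1(\bar G^2)(x)\big)^{-1/2}.$$
Average over $x\sim Q$, and apply the case $m=1$ to $\bar G$. ■

We can now prove the main theorem.

**Theorem 1.5** *Let $D$ be any distribution, and let $\mathcal Q$ be any nonempty family of distributions with $Q\le BD$ for all $Q\in\mathcal Q$, where $B<\infty$. For every $0<\delta\le1/3$,*
$$\tfrac14\,\tau(\mathcal Q,\delta)\ \le\ m(\mathcal Q,\delta)\ \le\ 29B\,\tau(\mathcal Q,\delta).$$

**Proof:** Write $\tau=\tau(\mathcal Q,\delta)$, and note that $-1\le K\le B-1$.

*Lower bound.* This is the classical argument [13]. If $m<\tau/4$, some prior has $\mathbb Ee^{4m|K|}\le1/\delta$. Let $L$ be the prior average of $\prod_i(1+g_Q(x_i))$. Then
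$$\mathbb E_{D^m}L^2=\mathbb E(1+K)^m\le\mathbb Ee^{m|K|}\le\delta^{-1/4}.$$
For a $\delta$-test $T$, the Cauchy–Schwarz inequality would give
$$(1-\delta)^2\le\big(\mathbb E_{D^m}[L(1-T)]\big)^2\le\delta^{3/4}.$$
This is false for $\delta\le1/3$, because $4/9>3^{-3/4}$.

*Upper bound.* Assume $\tau<\infty$. Since $|K|\le B$, we have $B\tau\ge\log3>1$. It is therefore enough to construct a test whenever $m>28B\tau$.

Let $\rho=(6B)^{-1/2}$, and let $L_Q=\prod_i(1+\rho g_Q(x_i))$ be the density of $Q_\rho^m$. Let $G$ be the element of least norm in the closed convex hull of $\{L_Q:Q\in\mathcal Q\}$ in $L_2(D^m)$, and put $\mathcal E=\|G\|^2$. This is the equilibrium-measure construction of potential theory; compare [21]. Like every $L_Q$, the function $G$ can be taken to have values in $[(1-\rho)^m,B^m]$. Minimality of its norm gives
$$\mathbb E_{Q_\rho^m}G=\langle G,L_Q\rangle\ge\mathcal E\qquad\text{for every }Q\in\mathcal Q. \tag{4}$$

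Next we bound $\mathcal E=\inf\mathbb E(1+\rho^2K)^m$ from below, where the infimum is over priors. All moments $\mathbb EK^j=\|\mathbb E\,g^{\otimes j}\|^2$ are nonnegative, so $\mathbb E(1+\rho^2K)^m\ge\mathbb E(1-\rho^2K)^m$. Also $\rho^2|K|\le1/6$, so $\log(1+\rho^2|K|)\ge|K|/(7B)$. Hence, for every prior,
$$2\,\mathbb E(1+\rho^2K)^m\ \ge\ \mathbb E(1+\rho^2|K|)^m\ \ge\ \mathbb Ee^{m|K|/(7B)}\ \ge\ \Big(\mathbb Ee^{m|K|/(28B)}\Big)^4\ \ge\ \delta^{-4}.$$
The last step uses $m/(28B)>\tau$. It follows that $\mathcal E\ge\delta^{-3}$.

The test computes
$$S=\mathsf R(G^2)/\mathcal E$$
and accepts when $S<1/\delta$. Resampling preserves $D^m$, so $\mathbb E_{D^m}S=1$, and $D$ is rejected with probability at most $\delta$. For $Q\in\mathcal Q$, Lemma 1.4 and (4) give
$$\mathbb E_{Q^m}S^{-1/2}\le\mathcal E^{-1/2}\le\delta^{3/2}.$$
By Markov's inequality, $Q$ is accepted with probability at most $\delta$. ■

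Taking $\mathcal Q$ to be the harmful covered targets of Lemma 1.1 determines the cost of certifying (1). This holds for every class, every training task, noisy or not, and every classifier. Further prior knowledge about the target simply makes $\mathcal Q$ smaller.

The factor $B$ cannot be avoided by any criterion based on correlations alone.

**Example 3:** Let $\mathcal Q$ consist of one distribution, whose density is $B>1$ on a set of small $D$-mass $p$ and constant elsewhere. Then $K=(B-1)^2p/(1-p)$ and $\tau=\tau(\mathcal Q,1/3)=(\log3)/K$. The total variation distance from $D$ is $(B-1)p$, so
$$m(\mathcal Q,1/3)\ge\frac1{3(B-1)p}\ge\frac{(B-1)\tau}4.$$
A single shift with values $\pm\sqrt K$ has the same $K$, but its density ratio is at most 2, so it needs at most $58\tau$ points.

### 1.4.3 Arbitrary Targets

At high accuracy, uncovered targets do not change the order of the sample size. We use the following facts from [22]. A VC class is totally bounded in $L_1(D)$, and its empirical process $\sqrt m(\hat D-D)$ is asymptotically equicontinuous. In particular, for every $a>0$ there is $\eta>0$ such that, for all large $m$ and with probability $0.9$, every set $U$ in the class with $D(U)\le\eta$ satisfies $\sqrt m\,|\hat D(U)-D(U)|\le a$.

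**Theorem 1.6** *Let $\mathcal A$ have finite VC-dimension, and suppose that $0<D(A)<1$ for some $A\in\mathcal A$. Then, for all sufficiently small $\epsilon>0$,*
$$\frac{\dim(\mathcal A,D)}{5\epsilon^2}\ \le\ m\big(\mathcal Q_D(\epsilon,\infty),1/3\big)\ \le\ \frac{500\,\dim(\mathcal A,D)}{\epsilon^2}.$$

**Proof:** Fix $t<\dim(\mathcal A,D)$ and a prior on $\Gamma$ with $\mathbb Ee^{t|K|}\le3$. For small $\epsilon$, the finitely many functions $1+\epsilon g$ are densities of members of $\mathcal Q_D(\epsilon,2)$. By (2) and Theorem 1.5, at least $t/(4\epsilon^2)$ points are needed. The VC bound now shows that $\dim(\mathcal A,D)$ is finite, and the lower bound follows.

For the upper bound, put $M=464\dim(\mathcal A,D)$ and $m=\lceil M/\epsilon^2\rceil$. Choose $\eta\le M/400$ by equicontinuity for the VC class $\{A\setminus A':A,A'\in\mathcal A\}$, with $a=\sqrt M/8$.

Let $\mathcal A_0\subseteq\mathcal A$ be a finite $\eta$-net. Alter its members on a $D$-null set so that every cell of the partition $\Pi$ they generate has positive mass. Let $\mathcal U$ consist of the sets $A\setminus A'$ and $A'\setminus A$ with $A\in\mathcal A$, $A'\in\mathcal A_0$ and $D(A\Delta A')\le\eta$. None of these choices depends on $\epsilon$.

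Write $\hat Q$ for the empirical distribution of the target sample. The certifier accepts when three checks pass:

1. $|\hat Q(U)-D(U)|\le\epsilon/8$ for all $U\in\mathcal U$.
2. $\hat Q\le\frac32D$ on the cells of $\Pi$.
3. A $1/9$-test on the finite domain $\Pi$ accepts. Its alternatives are the distributions $Q\le2D$ on $\Pi$ with $Q(A')-D(A')>\epsilon/2$ for some $A'\in\mathcal A_0$.

The shifts in the third check, viewed as functions on $\mathcal X$, lie in $(\epsilon/2)\Gamma$. By (2), their dispersion at level $1/9$ is at most $8\dim(\mathcal A,D)/\epsilon^2$. Theorem 1.5 with $B=2$ supplies that test. If there are no such alternatives, the check is omitted. The probability of rejecting $D$ is at most $0.1+o(1)+1/9<1/3$.

Now let $Q(A)-D(A)>\epsilon$ for some $A\in\mathcal A$, and let $A'\in\mathcal A_0$ be within $\eta$ of $A$.

Suppose first that some $U\in\mathcal U$ has $\gamma=|Q(U)-D(U)|>\epsilon/4$. Since $Q(U)\le\eta+\gamma$, Chebyshev's inequality bounds the probability of passing the first check by
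$$\frac{4(\eta+\gamma)}{m\gamma^2}\le\frac{64\eta+16\epsilon}M<\frac13 .$$

Otherwise $Q(A')-D(A')>\epsilon/2$. If $Q>2D$ on some cell, the second check passes with probability at most $8/(mp)$, where $p$ is the least $D$-mass of a cell. If there is no such cell, the third check passes with probability at most $1/9$. These estimates are uniform in $Q$. ■

By Example 2, the order $d/\epsilon^2$ is optimal for linear classifiers under a Gaussian training distribution. In Example 1 it is too large by a factor of order $\sqrt d$.

### 1.4.4 A Sampled Training Distribution

For covered targets, one procedure adapts to every training distribution. We first show that reweighting a large sample is hardly more powerful than reweighting the population. The lemma is a version of the equivalence between adaptive and oblivious adversaries of Blanc and Valiant [23]. We prove the form we need by correlation rounding [24].

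For a sample $Z=(z_1,\dots,z_N)$ and a probability vector $w$ on its indices, write $w_Z=\sum_iw_i\delta_{z_i}$.

**Lemma 1.7** *Let $T:\mathcal X^k\to[0,1]$, $b\ge1$ and $0<\eta<1$. If $Z\sim D^N$ and $N\ge Cb^3k^3/\eta^7$, then*
$$\mathbb E_Z\sup_{w:\ \max_iw_i\le b/N}\mathbb E_{w_Z^k}T\ \le\ \sup_{Q\le4bD}\mathbb E_{Q^k}T+\eta.$$

**Proof:** Put $r=\lceil32bk/\eta\rceil$ and $J=\lceil16r/\eta^2\rceil$. For a suitable $C$ we have $N\ge32Jr^2/\eta^2$.

Using a countable dense set of weight vectors, choose $w=w(Z)$ measurably and within $\eta/4$ of the supremum. Mark each $z_i$ independently with probability $Nw_i/b$, and let $\xi_i\in\{0,1\}$ be its mark. Permute the pairs $(z_i,\xi_i)$ uniformly at random. They become exchangeable, and their first coordinates are still i.i.d. from $D$.

For a block of $r$ pairs, let $\Phi$ be $T$ applied to the first $k$ marked points if at least $r/(2b)$ points are marked, and let $\Phi=0$ otherwise. Comparison with sampling with replacement, followed by Chebyshev's inequality, gives
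$$\mathbb E\Phi\ge\mathbb E_Z\mathbb E_{w_Z^k}T-4b/r-r^2/N. \tag{5}$$

Let $\mu$ be any law of a pair whose first marginal is $D$. If $\mu(\xi=1)\ge1/(4b)$, the marked points follow a distribution $Q\le4bD$. Otherwise, enough marks occur with probability at most $4b/r$. Thus
$$\mathbb E_{\mu^r}\Phi\le\sup_{Q\le4bD}\mathbb E_{Q^k}T+4b/r. \tag{6}$$

It remains to approximate the law of a block by a mixture of such products. Let $\mathcal F_s$ be generated by the first $s$ pairs. Write $\mathsf H$ and $\mathsf I$ for entropy and mutual information. By exchangeability,
$$e_s=\mathsf H(\xi_{s+1}\mid z_{s+1},\mathcal F_s)$$
is nonincreasing, and it lies in $[0,1]$. Choose $s\in\{0,r,\dots,(J-1)r\}$ with $e_s-e_{s+r}\le1/J$.

Let $\mu$ have first marginal $D$, and let its mark follow the conditional law of $\xi_{s+1}$ given $(z_{s+1},\mathcal F_s)$. Denote the next $r$ pairs by $(\mathbf z,\boldsymbol\xi)$. The expected relative entropy of their law given $\mathcal F_s$, with respect to $\mu^r$, equals
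$$\mathsf I(\mathbf z;\mathcal F_s)+re_s-\mathsf H(\boldsymbol\xi\mid\mathbf z,\mathcal F_s).$$
The last entropy is at least $re_{s+r}$, by the chain rule and exchangeability.

The points after position $s$ are independent of $z_1,\dots,z_s$, so their mutual information with $\mathcal F_s$ is at most the entropy of $s$ marks. They contain at least $N/(2r)$ independent blocks, each with the same mutual information with $\mathcal F_s$. Hence $\mathsf I(\mathbf z;\mathcal F_s)\le2Jr^2/N$.

The expected relative entropy is therefore at most $r/J+2Jr^2/N\le\eta^2/8$. Pinsker's inequality bounds the expected total variation distance by $\eta/4$. Combine this with (5) and (6), using $8b/r\le\eta/4$ and $r^2/N\le\eta/4$. ■

**Theorem 1.8** *Let $\mathcal A$ have VC-dimension $d\ge1$, and let $2\le B<\infty$ and $0<\epsilon<1$. There is a procedure, depending only on $\mathcal A$, $B$ and $\epsilon$, that takes $m$ points from $Q$ and $n\ge CB^3(m+d/\epsilon^2)^3$ points from $D$, and has the following properties for every $D$.*

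1. *It accepts each $Q\in\mathcal Q_D(\epsilon,B)$ with probability at most $1/3$.*
2. *It accepts $Q=D$ with probability at least $2/3$ whenever $m\ge m(\mathcal Q_D(\epsilon/120,B),\,0.01)$.*

**Proof:** Pool the $N=n+m$ points in random order to form $Z$. Let $I\in[N]^m$ list the positions of the target points, and let $\hat D$ be the empirical distribution of $Z$. Call $w$ *suspicious* if
$$\max_iw_i\le2B/N\qquad\text{and}\qquad\sup_{A\in\mathcal A}\big(w_Z(A)-\hat D(A)\big)>\epsilon/2.$$
Choose $\varphi_Z:[N]^m\to[0,1]$ with the largest uniform average, subject to $\mathbb E_{w^m}\varphi_Z\le1/4$ for every suspicious $w$. The choice need depend only on the traces of $\mathcal A$ on $Z$. Accept with probability $\varphi_Z(I)$.

*Part 1.* Let $q=dQ/dD$, and fix $A$ with $Q(A)-D(A)>\epsilon$. Given $Z$, the tuple $I$ has law $w^m$ conditioned on having distinct entries, where $w_i\propto q(z_i)$.

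By Chebyshev's inequality, with probability $0.99$ the pool averages of $q$, $q1_A$ and $1_A$ are within $\epsilon/20$ of $1$, $Q(A)$ and $D(A)$. The target points affect these averages by at most $Bm/N$. On that event $w$ is suspicious, and the conditioning changes probabilities by at most $Bm^2/N\le0.01$. The acceptance probability is at most $0.27$.

*Part 2.* Take a $0.01$-test for $\mathcal Q_D(\epsilon/120,B)$ on $m$ points. Before applying it, redraw each point from $D$ with probability $14/15$. Since $(8B+14)/15\le B$, this yields a $0.01$-test $T$ for $\mathcal Q_D(\epsilon/8,8B)$. We show that
$$\varphi(i_1,\dots,i_m)=T(z_{i_1},\dots,z_{i_m})$$
usually satisfies the constraints.

Take $k=O(d/\epsilon^2)$ large enough for the VC bound at accuracy $\epsilon/8$. Define $T'$ on $m+k$ points as the product of two factors. The first is $T$ on the first $m$ points. The second is the indicator that the empirical distribution of the last $k$ points exceeds $D$ by more than $\epsilon/4$ on some member of $\mathcal A$.

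For every $Q\le8BD$, one of the two factors has mean at most $0.01$. Lemma 1.7 therefore gives
$$\mathbb E_Z\sup_{\max_iw_i\le2B/N}\mathbb E_{w_Z^{m+k}}T'\le0.02.$$
With probability $0.99$, the distribution $\hat D$ is within $\epsilon/8$ of $D$ on $\mathcal A$. In that case the second factor has mean at least $0.99$ under every suspicious $w$. The supremum of $\mathbb E_{w^m}\varphi$ over suspicious $w$ thus has expectation at most $0.04$. So $\varphi$ violates the constraints with probability at most $0.16$.

The uniform average of $\varphi$ has expectation at least $0.99-m^2/N$. When $Q=D$, the tuple $I$ is uniform over distinct tuples and independent of $Z$. The acceptance probability is therefore at least $0.83-2m^2/N\ge2/3$. ■

### 1.4.5 Some Consequences

The following statements compare sample sizes without mentioning dispersion.

**Partial shifts.** Suppose that only a fraction $\alpha$ of the population shifts, so that $\mathcal Q$ becomes $\{\alpha Q+(1-\alpha)D:Q\in\mathcal Q\}$. By (2) and Theorem 1.5, the sample size is multiplied by $\alpha^{-2}$, within a factor $O(B)$ in either direction. This holds for every covered family.

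**Nearly orthogonal shifts.** Suppose that among any $N+1$ members of a covered family, repetitions allowed, some two have $|K|\ge\gamma$. A union bound gives $\Pr[|K|\ge\gamma]\ge N^{-2}$ under every prior. Consequently,
$$m(\mathcal Q,\delta)\le29B\,\gamma^{-1}\log(N^2/\delta).$$
The dependence on $1/\gamma$ is linear, whereas estimating the mean of a function of unit variance within $\gamma$ takes order $1/\gamma^2$ points.

**Labeled data.** Let $H$ consist of $\pm1$-valued classifiers. Consider distinguishing examples labeled by a member of $H$ from examples labeled by fair coins, under a fixed marginal $D$. This is a distribution-specific form of refutation [25]. The shifts are $(x,y)\mapsto yh(x)$, so $B=2$ and $K=\mathbb E_D[hh']$. For every $H$ and $D$, the pairwise correlations of the classifiers thus determine the sample size up to an absolute constant. Flipping labels with probability $p<1/2$ multiplies it by $\Theta((1-2p)^{-2})$.

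**White noise.** Identify $L_2(D)$ with a subspace of $\ell_2$. In the Gaussian experiment at time $t$, one observes $\sqrt t\,g+W$, where $W$ has independent standard normal coordinates. Let $t(\mathcal G,\delta)$ be the infimum of the times at which $g=0$ can be tested against $g\in\mathcal G$ with both errors at most $\delta$.

**Theorem 1.9** *For every nonempty $\mathcal G\subseteq\ell_2$ and every $0<\delta\le1/3$,*
$$\tfrac14\tau(\mathcal G,\delta)\le t(\mathcal G,\delta)\le12\,\tau(\mathcal G,\delta).$$
*In particular, if $\mathcal G$ is the set of shifts of a family $\mathcal Q$ with density ratios at most $B$, then*
$$t(\mathcal G,\delta)/48\le m(\mathcal Q,\delta)\le116B\,t(\mathcal G,\delta).$$

**Proof:** Two likelihood ratios at time $t$ have inner product $e^{tK}$, so the lower bound is proved as before.

For the upper bound, let $t>12\tau(\mathcal G,\delta)$ and $\rho^2=1/3$. Define $\mathsf RF(y)=\mathbb EF(\rho y+\sqrt{1-\rho^2}\,W)$. Let $G\ge0$ have least norm in the closed convex hull of the likelihood ratios at time $\rho^2t$, and put $\mathcal E=\|G\|^2$. Nonnegativity of the moments of $K$ gives
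$$\mathcal E=\inf\mathbb Ee^{tK/3}\ge\tfrac12\inf\mathbb Ee^{t|K|/3}\ge\delta^{-3}.$$

Borell's inequality [18] states that $\|\mathsf RF\|_q\ge\|F\|_p$ under the standard Gaussian measure, whenever $F\ge0$, $q\le p<1$ and $\rho^2\le(1-p)/(1-q)$. Apply it with $p=1/2$, $q=-1/2$ and $F=G^2(\rho\sqrt t\,g+\cdot)$. For every $g\in\mathcal G$, minimality of $G$ then gives
$$\mathbb E\Big[\big(\mathsf R(G^2)(\sqrt t\,g+W)\big)^{-1/2}\Big]\le\frac1{\mathbb E\,G(\rho\sqrt t\,g+W)}\le\frac1{\mathcal E}.$$
The test from Theorem 1.5 now works unchanged. The last assertion follows by comparing the two theorems. ■

The classical equivalence between sampling and white noise [26] covers all decision problems, but it is asymptotic and requires smoothness. Theorem 1.9 concerns only testing, and has neither restriction.

### 1.4.6 Distinguishing Features and Limits of Our Bounds

- The bounds are *instance-wise*. They match for each class and each training distribution, and Theorem 1.5 also matches at each confidence level.
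- Theorem 1.5 applies to classes of infinite VC-dimension. A covered family can be tested from a finite sample exactly when its dispersion is finite.
- For unrestricted targets, our result is asymptotic. Theorem 1.6 uses knowledge of $D$, and how small $\epsilon$ must be depends on $\mathcal A$ and $D$. We do not determine the unrestricted sample size at every $\epsilon$.
- Acceptance is guaranteed only when there is no shift. Estimating the size of a nonzero shift is a different problem. We also make no claim about running time, or about optimality of the training sample size in Theorem 1.8.

---

## 1.5 Adaptive Predictors

An adaptive learner may use the target sample to repair its classifier, and so might hope to accept shifts that a conservative learner must reject. In [1] it is argued that this cannot be done reliably without further assumptions. For certification, that argument has an instance-wise form.

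Suppose that $Er^{tr}(h)=0$. Consider a learner that knows the training task and sees $m$ unlabeled target points. It either rejects or outputs a classifier $\hat h$, not necessarily in $H$. Call it *$(\epsilon,\delta)$-reliable* if:

- it rejects with probability at most $\delta$ when $Q=D$;
- for every target task with $Q\le BD$, it outputs a classifier with $Er^{te}(\hat h)>\lambda+\epsilon$ with probability at most $\delta$.

Here $B=\infty$ is allowed.

**Proposition 1.10** *A conservative learner is $(\epsilon,\delta)$-reliable with $m(\mathcal Q_D(\epsilon,B),\delta)$ target points. Every $(\epsilon,\delta)$-reliable learner needs at least $m(\mathcal Q_D(2\epsilon,B),2\delta)$.*

**Proof:** For the first assertion, run the test and output $h$ when it accepts. Lemma 1.1 gives reliability.

For the second, suppose that $Q\le BD$ and $Q(h\Delta h')>D(h\Delta h')+2\epsilon$ for some $h'\in H$. If $h$ labels the target, then $\lambda=0$. If $h'$ labels it, then $\lambda\le D(h\Delta h')$. The learner's input has the same distribution in both cases. Except with probability $2\delta$, it must therefore reject or output a classifier with
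$$Q(\hat h\Delta h)\le\epsilon\qquad\text{and}\qquad Q(\hat h\Delta h')\le D(h\Delta h')+\epsilon.$$
The triangle inequality rules out such a classifier. The decision to reject is thus a $2\delta$-test for $\mathcal Q_D(2\epsilon,B)$. ■

Combine this with Theorem 1.6, using a majority vote of independent tests to raise the confidence. Under the hypotheses of that theorem, at $\delta=1/6$ and for all small $\epsilon$, conservative and adaptive learners both need $\Theta(\dim(\mathcal A,D)/\epsilon^2)$ target points, with no assumption on the target.

---

## Notation and Symbols

| Symbol | Meaning |
|---|---|
| $D$, $Q$ | training and target marginals |
| $\mathcal A$ | sets on which $h$ disagrees with a member of $H$ |
| $\mathcal Q_D(\epsilon,B)$ | targets $Q\le BD$ that exceed $D$ by more than $\epsilon$ on a member of $\mathcal A$ |
| $m(\mathcal Q,\delta)$ | least sample size of a $\delta$-test |
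| $g_Q$, $K$ | shift $dQ/dD-1$, and correlation of two shifts |
| $\tau$, $\dim(\mathcal A,D)$ | dispersion and certification dimension |
| $\mathsf R$ | resampling operator |
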